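# Worst-Case Degradation in Semi-Supervised Learning of Two-Class Naive Bayes Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how far unlabeled data can degrade a maximum likelihood Naive Bayes classifier, for two classes and discrete observables, in the limit of infinitely many samples. The answer involves the total class separation $S$ of the observables and a measure $\Lambda$ of their dependence within classes. If the class probabilities are bounded away from zero, a fixed positive fraction of samples is labeled, and $S/\Lambda\to\infty$, then classification error is at most $(2+o(1))\Lambda/S$. We construct examples, with zero error under full labeling, which show that the constant 2 is optimal, even when observables are pairwise independent given the class. We also find the optimal constant under $2j$-wise independence. Finally, for equiprobable classes and a small labeled fraction, we find the asymptotic level of dependence at which unlabeled data can reduce a perfect classifier to chance.

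## 1. Introduction

Naive Bayes classifiers are often trained with labeled and unlabeled data, although their observables are seldom independent given the class. Cozman, Cohen and Cirelo (2003) explained the danger in this practice. Under an incorrect model, the limit of maximum likelihood estimates moves with the fraction of labeled samples, and it may move towards a worse classifier. In their Gaussian example, a single neglected correlation raises the limiting error from 0.07356 to 0.08141.

How much worse can such examples be? Without restrictions the question has little content, because enough copies of an irrelevant observable will take over a mixture model. We therefore ask how much damage a *given amount* of dependence can do. We prove upper bounds on the limiting error and construct examples that attain them. The main bound depends only on single observables and pairs of observables, so the true distribution need not be close to the model.

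Sections 2 and 3 give definitions and review earlier work. Section 4 contains the results, all for two classes and discrete observables. Theorem 1 bounds the error when dependence is weak relative to class separation. Theorem 2 shows that unlabeled data can raise the error from zero to asymptotically these bounds. Theorem 3 locates the threshold for complete failure when classes are equiprobable and the labeled fraction is small. Section 5 discusses consequences for practice.

## 2. Semi-Supervised Naive Bayes

The class $C$ takes values 0 and 1 with probabilities $\pi_0,\pi_1>0$, and $\pi=\min(\pi_0,\pi_1)$. There are $d$ observables $X=(X_i)$, each with finitely many values, and $p_{ci}$ is the distribution of $X_i$ given $C=c$. The joint distribution is otherwise arbitrary. We write $H$ for entropy, $H_2$ for the binary entropy function, $I$ for mutual information and $\mathrm{KL}$ for Kullback-Leibler divergence, all with natural logarithms.

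The Naive Bayes model is $p(z,x|\theta)=\eta_z\prod_i q_{zi}(x_i)$ for $z\in\{0,1\}$, where $\eta$ and the $q_{zi}$ are arbitrary probability vectors. Define
$$L(\theta)=E[\log p(C,X|\theta)],\qquad U(\theta)=E[\log p(X|\theta)],\qquad F_\lambda=\lambda L+(1-\lambda)U,$$
with $F_0=U$. When samples are labeled with probability $\lambda$, Theorem 1 of Cozman et al. (2003) identifies the limit of maximum likelihood estimates as the maximizer of $F_\lambda$. We study these maximizers directly. They exist by compactness, and $\theta^*_\lambda$ denotes any one of them. The supervised solution $\theta^*_l=\theta^*_1$ has $\eta_c=\pi_c$ and $q_{ci}=p_{ci}$.

Our upper bounds do not require global maximization. For $\lambda\in[0,1)$, call $\theta$ *$\lambda$-competitive* if $F_\lambda(\theta)\ge F_\lambda(\theta^*_l)$. This covers $\theta^*_\lambda$, and every iterate of EM on $F_\lambda$ started at $\theta^*_l$. As $L(\theta)\le L(\theta^*_l)$, such a $\theta$ has $U(\theta)\ge U(\theta^*_l)$. Hence it is also $\lambda'$-competitive for every $\lambda'\le\lambda$.

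The classifier $h=h(X)$ selects a $z$ that maximizes $p(z,X|\theta)$, and its error is $e(\theta)=P(h\ne C)$. Unlabeled data cannot name the decision regions, so for $\lambda=0$ Cozman et al. let an oracle name them. With the best names the error is
$$e^\circ(\theta)=\min\{e(\theta),\,1-e(\theta),\,\pi\}.$$

We describe the true distribution by three numbers. The *separation* (assumed positive) and the *total information* are
$$S=\sum_i\sum_x\Big(\sqrt{p_{0i}(x)}-\sqrt{p_{1i}(x)}\Big)^2,\qquad J=\sum_i I(X_i;C).$$
The *dependence* is the smallest $\Lambda\ge1$ such that, for both classes and all functions $f_i$,
$$\mathrm{Var}\Big(\sum_i f_i(X_i)\,\Big|\,C=c\Big)\le\Lambda\sum_i\mathrm{Var}\big(f_i(X_i)\,|\,C=c\big).\tag{1}$$
Always $\Lambda\le d$, and $\Lambda=1$ exactly when the observables are pairwise independent given the class. For binary observables, $\Lambda$ is the largest eigenvalue of the two within-class correlation matrices.¹

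¹ Observables that are constant in a class are left out of its matrix, and $\Lambda=1$ if none remain. Up to normalization, (1) is the spectral independence condition of Anari, Liu and Oveis Gharan (2020).

## 3. Do More Observables Prevent or Aggravate Degradation?

Cozman et al. (2003) report that unlabeled data tend to help Naive Bayes on text and images, and often hurt it on UCI datasets. They suggest that, with many observables, the gain in variance outweighs the loss in bias. They also dispute a suggestion by Nigam et al. (2000) that extra observables can make matters worse. This leaves open what happens to the bias itself as observables are added.

Later work has clarified other aspects of degradation. Sinha and Belkin (2007) study the value of unlabeled data under an imperfect mixture model, and Yang and Priebe (2011) examine when plug-in classifiers degrade. Fox-Roberts and Rosten (2014) bound the bias that unlabeled data introduce into the fitted distribution. Krijthe and Loog (2018) establish limits on safe learning with surrogate losses.

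Jaffe et al. (2016) and Balasubramanian, Podkopaev and Kasiviswanathan (2026) respond to dependence by enlarging the model. Zeng, Gu and Xu (2023) keep the independence model and find in simulations that it tolerates some dependence, while noting that no guarantee applies.

The closest positive results that we know come from other areas. Junker (1991) proves consistency of ability estimates from many weakly dependent test items with known response functions. Kumar and Kannan (2010) and Awasthi and Sheffet (2012) bound the errors of $k$-means procedures through the ratio of a spectral norm to the distance between centers. Our proof shares their idea of comparing a fitted partition with the true one. However, we handle the Naive Bayes likelihood with arbitrarily small probabilities and any labeled fraction, and we obtain optimal constants. We know of no earlier bound on the error of this estimator that holds under pairwise independence alone.

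Several tools are borrowed. Lemma 2 uses the variational form of EM (Neal & Hinton, 1998), written with mutual informations as in Ver Steeg and Galstyan (2014). For $2j$-wise independence we use the moment-problem approach of Benjamini, Gurel-Gurevich and Peled (2012) and Peled, Yadin and Yehudayoff (2011). Splitting variables into internally independent groups follows Janson (2004).

## 4. Asymptotics of Worst-Case Degradation

For a variable $W\in\{0,1\}$, jointly distributed with $(C,X)$, define
$$\varepsilon_W=P(W\ne C),\qquad T(W)=\sum_i I(X_i;W|C),\qquad \Delta(W)=J-\sum_i I(X_i;W).$$
The first lemma says that a partition far from $C$ must either lose information or exploit dependence within classes.

**Lemma 1** *For every such $W$, we have $S\cdot E[\mathrm{Var}(C|W)]\le 2T(W)+\Delta(W)$ and $T(W)\le\Lambda$.*

*Proof.* For distributions $r,u,v$, Jensen's inequality gives
$$\mathrm{KL}(r\|u)+\mathrm{KL}(r\|v)\ge-2\log\sum_x\sqrt{u(x)v(x)}\ge\|\sqrt u-\sqrt v\|^2.$$
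Fix $i$ and let $\omega_{cz}=P(C=c,W=z)$; terms of zero weight are omitted below. Let $r_{cz}$ be the distribution of $X_i$ given $C=c$ and $W=z$, and let $r_z$ be its distribution given $W=z$. Then
$$\begin{aligned}I(X_i;W|C)+I(X_i;C|W)&=\sum_{c,z}\omega_{cz}\big[\mathrm{KL}(r_{cz}\|p_{ci})+\mathrm{KL}(r_{cz}\|r_z)\big]\\&\ge\sum_{c,z}\omega_{cz}\|\sqrt{p_{ci}}-\sqrt{r_z}\|^2\\&\ge\|\sqrt{p_{0i}}-\sqrt{p_{1i}}\|^2\sum_z\frac{\omega_{0z}\omega_{1z}}{\omega_{0z}+\omega_{1z}}.\end{aligned}$$
The last step minimizes over the vector $\sqrt{r_z}$, and the last sum equals $E[\mathrm{Var}(C|W)]$. By the chain rule, $I(X_i;C|W)=I(X_i;W|C)+I(X_i;C)-I(X_i;W)$. Summing over $i$ proves the first claim.

For the second claim, condition on one class. Take an event $A$ of probability $\alpha\in(0,1)$, and let $u_i$ be the density of $X_i$ given $A$ with respect to $p_{ci}$. Put $\chi_A=\sum_iE[(u_i(X_i)-1)^2]$. The variable $\sum_i(u_i(X_i)-1)$ has covariance $\alpha\chi_A$ with the indicator of $A$, and its variance is at most $\Lambda\chi_A$. By Cauchy-Schwarz, $\alpha\chi_A\le\Lambda(1-\alpha)$. As KL divergence is at most $\chi^2$ divergence,
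$$\alpha\sum_i\mathrm{KL}(u_ip_{ci}\|p_{ci})\le\Lambda(1-\alpha).\tag{2}$$
Add (2) for the events $W=0$ and $W=1$, and average over classes. A class in which $W$ is constant contributes zero. □

Given $\theta$, draw $Z$ from $p(\cdot|X,\theta)$, independently of $C$ given $X$. Using an independent coin, let $Z_\lambda$ equal $C$ with probability $\lambda$ and $Z$ otherwise.

**Lemma 2** *If $\theta$ is $\lambda$-competitive, then $\Delta(Z_\lambda)\le\log2$, and for $W=Z$ or $W=h$,*
$$\Delta(W)\le H(C)-H(W)+H(Z|X)\le\log4.$$
*If $\theta$ maximizes $F_\lambda$, then $\eta_z=P(Z_\lambda=z)$, and $q_{zi}$ is the distribution of $X_i$ given $Z_\lambda=z$ whenever $\eta_z>0$.*

*Proof.* For any $\theta'$ and any binary $W$, Gibbs' inequality gives
$$E[\log p(W,X|\theta')]\le-H(W)-\sum_iH(X_i|W)=L(\theta^*_l)+H(C)-H(W)-\Delta(W).\tag{3}$$
Equality holds exactly when $\theta'$ reproduces the distribution of every pair $(W,X_i)$. Jensen's inequality gives
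$$F_\lambda(\theta')\ge E[\log p(Z_\lambda,X|\theta')]+(1-\lambda)H(Z|X),\tag{4}$$
with equality at $\theta'=\theta$. So a maximizer $\theta$ of $F_\lambda$ also maximizes the right side of (4). This proves the last claim.

Next, $F_\lambda(\theta)\ge F_\lambda(\theta^*_l)\ge L(\theta^*_l)$, so (3) and the equality in (4) yield
$$\Delta(Z_\lambda)\le H(C)-H(Z_\lambda)+(1-\lambda)H(Z|X).$$
The last term is the entropy of $Z_\lambda$ given $C$, $X$ and the coin, so it is at most $H(Z_\lambda)$. Thus $\Delta(Z_\lambda)\le\log 2$. As $\theta$ is also 0-competitive, the same display gives the claim for $Z$. The claim for $h$ follows in the same way, because $p(h,X|\theta)\ge p(Z,X|\theta)$. □

**Dependence is weak** We can now limit the error of every competitive parameter.

**Theorem 1** *Let $\theta$ be $\lambda$-competitive for some $\lambda\in[0,1)$, and put $\delta=7\Lambda/S$. Then $e^\circ(\theta)\le\delta$. If $\delta<\min\{\lambda,\pi,1/4\}$, no oracle is needed: $e(\theta)=e^\circ(\theta)$. Moreover, the following hold along any sequence of distributions with $\pi$ bounded away from zero.*

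*(a) If $S/\Lambda\to\infty$, then $e^\circ(\theta)\le(2+o(1))\,\Lambda/S$.*

*(b) If $j\ge1$ is fixed, any $2j$ observables are independent given the class, and $S\to\infty$, then $e^\circ(\theta)\le(1+o(1))\,j!\,(2/S)^j$.*

*(c) If the observables split into $\kappa$ groups, the members of each group are mutually independent given the class, and $S/\kappa\to\infty$, then $e^\circ(\theta)\le\exp\big(-(1-o(1))S/(2\kappa)\big)$.*

*Proof.* We have
$$E[\mathrm{Var}(C|W)]\ge\tfrac12\sum_z\min_c\omega_{cz}=\tfrac12\min\{\varepsilon_W,1-\varepsilon_W,\pi\}.$$
Since $2(2\Lambda+\log4)\le7\Lambda$, the lemmas give
$$\min\{\varepsilon_W,1-\varepsilon_W,\pi\}\le\delta\quad\text{for }W=h,\ Z,\ Z_{\lambda'}\quad(\lambda'\le\lambda).\tag{5}$$
In particular $e^\circ(\theta)\le\delta$. Also $\varepsilon_h\le2\varepsilon_Z$, because $P(Z=h|C,X)\ge1/2$.

Suppose $\delta<\min\{\lambda,\pi,1/4\}$, and take $\lambda'=\min\{\lambda,1/2\}$. If $\varepsilon_Z\ge1-\delta$, then $\varepsilon_{Z_{\lambda'}}\ge(1-\delta)/2>\delta$ and $1-\varepsilon_{Z_{\lambda'}}\ge\lambda'>\delta$, which contradicts (5). So $\varepsilon_Z\le\delta$ and $e(\theta)<1/2$. Together with $e^\circ(\theta)<\pi$, this gives $e(\theta)=e^\circ(\theta)$.

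In each of (a)–(c) we have $\delta\to0$: in (b), $\Lambda=1$, and in (c), $\Lambda\le\kappa$ by Cauchy-Schwarz. From here on we use only that $\theta$ is 0-competitive. Exchanging the two components preserves this property and $e^\circ$, so we may assume $\varepsilon_Z\le\delta$.

For $W=Z$ or $W=h$, we then have $E[\mathrm{Var}(C|W)]=(1-o(1))\varepsilon_W$ and $H(C)-H(W)=O(\varepsilon_W)$. The lemmas yield
$$(1-o(1))\,S\,\varepsilon_W\le2T(W)+H(Z|X).\tag{6}$$
By Fano's inequality, $H(Z|X)=H(Z|C,X)\le H(Z|C)\le H_2(\varepsilon_Z)$.

(a) Take $W=h$ in (6), and use $T(h)\le\Lambda$ and $H_2(\varepsilon_Z)=o(1)$.

(b) By (a) we may assume $j\ge2$. We first show that $\varepsilon_W\to0$ implies
$$T(W)\le(1+o(1))\,(j!)^{1/j}\,\varepsilon_W^{1-1/j}.\tag{7}$$
Condition on a class in which $A=\{W\ne C\}$ has probability $\alpha>0$, and note that $\alpha\le\varepsilon_W/\pi\to0$. Define $u_i\le1/\alpha$ as in Lemma 1, and put
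$$B=\log(1/\alpha),\qquad g_i=\min\{u_i(X_i)-1,B\},\qquad m=\sum_iE[(u_i(X_i)-1)g_i].$$
The function $u\log u-u+1$ is at most $(u-1)^2$ and at most $(u-1)\log u$. Hence $\sum_i\mathrm{KL}(u_ip_{ci}\|p_{ci})\le m$. Further, $\sum_i\mathrm{Var}(g_i)\le m$, and $\sum_i(g_i-Eg_i)$ has conditional mean $m$ given $A$.

Suppose $m>\alpha^{-1/j}$, so that $B/\sqrt m\to0$. Let $M$ be $m^{-1/2}\sum_i(g_i-Eg_i)$ plus an independent centered Gaussian that brings the variance to 1. The moments of $M$ up to order $2j$ are those it would have if the $g_i$ were mutually independent. In that case, as $|g_i|\le B$, its cumulant of order $l\ge3$ would be $O((B/\sqrt m)^{l-2})$. So these moments tend to the standard Gaussian ones.

Let $\mathrm{He}_j$ be the monic Hermite polynomial, with largest root $y^*$. Its square dominates the convex function $(y-y^*)_+^{2j}$. Jensen's inequality on $A$ gives
$$\alpha\,(\sqrt m-y^*)_+^{2j}\le E[\mathrm{He}_j(M)^2]=j!+o(1).$$
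Thus $m\le(1+o(1))(j!/\alpha)^{1/j}$, a bound that also holds when $m\le\alpha^{-1/j}$.

Within this class, $A$ contributes at most $\alpha m$ to $\sum_iI(X_i;W)$, and its complement contributes at most $\alpha$ by (2). Averaging over classes, and using concavity of $\alpha^{1-1/j}$, proves (7).

If $\varepsilon_Z=0$ we are done. Otherwise apply (6) and (7) to $Z$. As $H_2(\varepsilon)=o(\varepsilon^{1-1/j})$, we get $\varepsilon_Z=O(S^{-j})$, so $H(Z|X)=O(S^{-j}\log S)$. If $\varepsilon_h\le S^{-j}$ there is nothing to prove. If not, $H(Z|X)=o(S\varepsilon_h)$, and (6) and (7) applied to $h$ give the claim.

(c) By independence within a group, its terms in $T(Z)$ sum to at most $I(X;Z|C)=H(Z|C)-H(Z|X)$. Hence
$$2T(Z)+H(Z|X)\le2\kappa H_2(\varepsilon_Z)\le2\kappa\,\varepsilon_Z\big(1+\log(1/\varepsilon_Z)\big).$$
Substitute this in (6) and use $\varepsilon_h\le2\varepsilon_Z$. □

**An example: documents that omit their own vocabulary** The bounds in Theorem 1 apply to $\theta^*_l$ too. One might therefore hope that they describe problems that are already hard with labeled data, and that the *increase* in error is much smaller. This is not so, even if the class itself is one of the observables.

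**Theorem 2** *Fix $\xi\in(0,1)$. In each case below there is a sequence of distributions with equiprobable classes, $d\to\infty$ binary observables, $S/d$ tending to a positive constant, and $e(\theta^*_l)=0$. For large $d$, every $\lambda\in[0,1-1/d]$ and every maximizer $\theta^*_\lambda$, the error $e^\circ(\theta^*_\lambda)$ is at least:*

*(a) $(2-\xi)\Lambda/S$, where $\Lambda$ takes any prescribed values with $1\le\Lambda=o(d)$;*

*(b) $(1-\xi)\,j!\,(2/S)^j$, under the independence condition of Theorem 1(b), for any fixed $j$;*

*(c) $\exp(-(1+\xi)S/(2\kappa))$, under the grouping condition of Theorem 1(c), for any fixed $\kappa$ above a constant that depends on $\xi$.*

*Proof.* Fix $0<b<a<1$ and define
$$s=\frac b3\log\frac{a(1-b)}{b(1-a)},\qquad \sigma=(\sqrt a-\sqrt b)^2+(\sqrt{1-a}-\sqrt{1-b})^2.$$
Let $\nu$ be a distribution on $n$ bits, each with mean $a$. Require that its dependence is $o(n)$, and that it gives the all-zero vector a probability $\alpha\ge\exp(-sn/2)$. We choose $\nu$ below.

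There are $d=2n+1$ observables: $X_0=C$, and two blocks of $n$ bits, numbered 0 and 1. Given $C=c$, block $c$ has distribution $\nu$. Independently, the other block consists of independent bits with mean $b$. Then $S=2+2n\sigma$, and $\Lambda$ is the dependence of $\nu$, so $\delta\to0$. Because $X_0=C$, we have $e(\theta^*_l)=0$.²

*Step 1: the fitted parameters.* Let $\theta$ maximize $F_\lambda$. If $\lambda>\delta$, the proof of Theorem 1 gives $\varepsilon_Z\le\delta$, and hence $\varepsilon_{Z_\lambda}\le\delta$. If $\lambda\le\delta$, then $P(Z_\lambda\ne Z)\le\delta$, and (5) applies to $Z$. In either case we can index the components so that both $Z$ and $Z_\lambda$ agree with $C$ with probability at least $1-2\delta$. Neither $e^\circ$ nor the perturbation in Step 2 depends on this indexing.

By Lemma 2, $\eta_z=1/2+O(\delta)$ and $q_{zi}=p_{zi}+O(\delta)$, uniformly in $i$. Write $Q_z(x)=\prod_{i\ne0}q_{zi}(x_i)$. Uniformly in $x$, $\log Q_z(x)$ is within $o(n)$ of its value at $\theta^*_l$.

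Let $G_c$ be the event that $C=c$, block $c$ is all zero, and the other block has at least $bn/2$ ones. Then $P(G_c)=(1-o(1))\alpha/2$. Put $z=1-c$. At $\theta^*_l$ we have $\log(Q_z/Q_c)\ge3sn/2$ on $G_c$. So at $\theta$, for large $n$,
$$Q_c\le\exp(-sn)\,Q_z\quad\text{on }G_c.$$

*Step 2: the observable $X_0$ is overruled.* Let $t=q_{z0}(c)$. On $G_c$ we have $p(X|\theta)\le(t+\exp(-sn))Q_z$. Replace $q_{z0}$ by a mixture of $q_{z0}$, with weight $1-\tau$, and the point mass at $c$, with weight $\tau$. Every joint probability keeps at least a fraction $1-\tau$ of its value, and on $G_c$ the mixture gains a further $\tau\eta_zQ_z$. By optimality,
$$0\ge\log(1-\tau)+(1-\lambda)P(G_c)\log\Big(1+\frac{\tau\eta_z}{t+\exp(-sn)}\Big).$$
Dividing by $\tau$ and letting $\tau\to0$ gives, for large $n$,
$$t+\exp(-sn)\ge(1-\lambda)P(G_c)\eta_z\ge\frac{\exp(-sn/2)}{5d}.$$
Thus $t\exp(sn)\to\infty$, and on $G_c$ we have $p(z,X|\theta)=\eta_ztQ_z>Q_c\ge p(c,X|\theta)$. Both $G_0$ and $G_1$ are misclassified. Since also $\varepsilon_h\le4\delta\to0$,
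$$e^\circ(\theta)\ge(1-o(1))\,\alpha.\tag{8}$$

*Step 3: the choice of $\nu$.* An exchangeable distribution on $n$ bits is determined by the distribution of the number $K$ of ones. If the bits have mean $a$ and $\mathrm{Var}\,K\ge na(1-a)$, their common correlation is nonnegative, and the dependence equals
$$\mathrm{Var}\,K\,/\,(na(1-a)).\tag{9}$$

(a) Let $K=0$ with probability $\alpha$. Otherwise let $K$ be $na/(1-\alpha)$, rounded up or down at random so as to preserve its mean. Then $\mathrm{Var}\,K$ is continuous in $\alpha\in[0,1-a]$, and it is within $1/4$ of $(na)^2\alpha/(1-\alpha)$. So some $\alpha=(1+o(1))\Lambda(1-a)/(an)$ makes (9) equal to the prescribed $\Lambda$.

(b) Maximize $\alpha=P(K=0)$ subject to $K$ having the first $2j$ moments of a Binomial$(n,a)$ variable $K'$. The bits are then $2j$-wise independent, because any $l$ of them are all one with probability $E\binom Kl/\binom nl$. By linear programming duality, $\alpha=E[f_n(K')]$ for a polynomial $f_n$ of degree at most $2j$ that is nonnegative on $\{0,\dots,n\}$ and has $f_n(0)\ge1$.

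Write $f_n(an+y\sqrt{na(1-a)})=c_nP_n(y)$, where $c_n>0$ and $P_n$ has a coefficient vector of norm one. Every subsequence has a further subsequence along which $P_n$ tends to a polynomial $P_\infty\ne0$. This limit is nonnegative on the real line, since the rescaled integers become dense. Let $\ell\ge0$ be its coefficient of $y^{2j}$, and let $N$ be standard Gaussian. Convergence of binomial moments gives $\alpha/c_n\to E[P_\infty(N)]>0$.

Writing $P_\infty$ as a sum of squares and expanding in Hermite polynomials shows that $E[P_\infty(N)]\ge j!\,\ell$. Also, $f_n(0)\ge1$ implies $c_n(\ell+o(1))\big(an/(1-a)\big)^j\ge1$. Whether or not $\ell=0$, we obtain
$$\alpha\ge(1-o(1))\,j!\,\Big(\frac{1-a}{an}\Big)^j.$$

(c) For $n$ divisible by $\kappa$, take $n/\kappa$ independent bits and repeat each $\kappa$ times. Put one copy of each bit in each group, and put the remaining observables in the first group. Here $\alpha=(1-a)^{n/\kappa}$, which meets our requirement when $\kappa\ge(2/s)\log(1/(1-a))$.

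Finally, $n=(1+o(1))S/(2\sigma)$. Both $\sigma(1-a)/a$ and $\sigma/\log(1/(1-a))$ tend to 1 as first $b\to0$ and then $a\to0$. Choosing $a$ and $b$ accordingly, (8) gives all three claims. □

² Exact zeros are not essential. If $X_0$ is flipped independently with probability $\exp(-n^2)$, then $\theta^*_l$ has positive entries, and its error is $\exp(-n^2)$ for large $n$. The proof goes through after adding $X_0=c$ to the definition of $G_c$.

**Dependence is strong** Theorem 1 says nothing once $\Lambda$ is comparable to $S$. The point at which a classifier can become useless is determined by the total information $J$, measured in nats.

**Theorem 3** *Suppose the classes are equiprobable.*

*(a) If $J>\Lambda+\log4$, then for every $\lambda\in[0,1)$ and every $\lambda$-competitive $\theta$,*
$$e^\circ(\theta)\le\frac12-\frac{\big(\sqrt{J-\log4}-\sqrt\Lambda\big)^2}{4J}.$$

*(b) For every $\xi\in(0,1/2)$ there is $\lambda_0>0$ with the following property. There are distributions with binary observables, arbitrarily large $J$, and $\Lambda\le(1+\xi)J$, such that $e(\theta^*_l)=0$ while $e^\circ(\theta^*_\lambda)\ge1/2-\xi$ for all $\lambda\le\lambda_0$ and all maximizers.*

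*Proof.* We begin with facts about any nonconstant classifier $h$. Let $Y=2C-1$, let $V$ be $h$ standardized to mean 0 and variance 1, and put $\rho=E[VY]$. If the rarer value of $h$ has probability $v$, then
$$1-2e^\circ=|E[Y(2h-1)]|=|\rho|\sqrt{4v(1-v)}.$$
The middle expression is at most $2v\le4v(1-v)$. Therefore
$$\rho^2\le1-2e^\circ\le|\rho|.\tag{10}$$

Write $V=\rho Y+R$, so that $E[R|C]=0$ and $E[R^2]=1-\rho^2$. Put $f_i=E[R|X_i]$. By Cauchy-Schwarz and (1),
$$\sum_iE[f_i^2]=E\Big[R\sum_i(f_i-E[f_i|C])\Big]\le\Big((1-\rho^2)\Lambda\sum_iE[f_i^2]\Big)^{1/2}.$$
Bounding KL divergence by $\chi^2$ divergence as well, we have
$$\sum_iE[f_i^2]\le\Lambda(1-\rho^2),\qquad I(X_i;h)\le E\big[E[V|X_i]^2\big]=E\big[(\rho E[Y|X_i]+f_i)^2\big].\tag{11}$$

(a) By Lemma 2, $\sum_iI(X_i;h)\ge J-\log4>0$, so $h$ is not constant. Pinsker's inequality gives $\sum_iE[E[Y|X_i]^2]\le2J$. By (11) and the triangle inequality,
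$$\sqrt{J-\log4}\le|\rho|\sqrt{2J}+\sqrt\Lambda.$$
Now apply (10).

(b) Take integers $k\ge r\ge4$. The observables are $n$ copies of $C$, and $rk$ irrelevant bits that are independent of $C$. With probability $1/r$ the irrelevant bits are all zero. Otherwise exactly $k$ of them, chosen uniformly, are one. Each has mean $\beta=(1-1/r)/r$. We have $e(\theta^*_l)=0$ and $J=n\log2$, and (9) gives $\Lambda=k/(r(1-\beta))$.

Let $p_\varnothing$ be the product of the marginal distributions of the observables, and put $U_\varnothing=E[\log p_\varnothing(X)]=-\sum_iH(X_i)$. Define $\theta'$ with equal mixing factors and component 0 equal to $p_\varnothing$. Component 1 is the same, except that the irrelevant bits have mean $\beta/r$.

Almost surely, $p(0,X|\theta')=p_\varnothing(X)/2$ and $p(1,X|\theta')\ge r^{-k}p_\varnothing(X)/2$. When the irrelevant bits are all zero,
$$\log\frac{2\,p(1,X|\theta')}{p_\varnothing(X)}=rk\log\frac{1-\beta/r}{1-\beta}\ge k(1-1/r)^2.$$
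Set $\lambda_0=r^{-3}$, and note that $1+r\log r\le r^2$ and $k/r\ge\Lambda(1-1/r)$. For $\lambda\le\lambda_0$ we obtain
$$F_\lambda(\theta')-U_\varnothing+\log2\ge\frac kr\Big[(1-\lambda)(1-1/r)^2-\lambda r\log r\Big]\ge\Lambda(1-4/r).$$

Let $h$ be the classifier of a maximizer $\theta$. If $h$ is constant, its error is $1/2$, so assume it is not. As $p(X|\theta)\le2p(h,X|\theta)$, (3) gives
$$F_\lambda(\theta')\le F_\lambda(\theta)\le U(\theta)\le U_\varnothing+\log2+\sum_iI(X_i;h).$$
By (11), the irrelevant bits contribute at most $\Lambda(1-\rho^2)$ to the last sum. The copies contribute at most $J\rho^2$, because $E[Y|h]=\rho V$ and
$$\log2-H_2\Big(\frac{1+y}2\Big)=\sum_{l\ge1}\frac{y^{2l}}{2l(2l-1)}\le y^2\log2.$$
Combining these bounds gives
$$(\Lambda-J)\rho^2\le4\Lambda/r+\log4.$$

Take $n=\lceil\Lambda/((1+\xi)\log2)\rceil$, so that $\Lambda\le(1+\xi)J$. Fix $r>4(1+\xi)/\xi^3$ and let $k\to\infty$. Then $(\Lambda-J)/\Lambda\to\xi/(1+\xi)$, so eventually $|\rho|\le\xi$. Expression (10) completes the proof. □

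**A summary** Take equiprobable classes, and name the decision regions optimally.

1. For fixed $\lambda<1$ and large $S/\Lambda$, the largest possible degradation is asymptotically $2\Lambda/S$.
2. Under $2j$-wise independence given the class, it is asymptotically $j!(2/S)^j$.
3. With $\kappa$ internally independent groups, it is exponentially small in $S/\kappa$. The exponent $S/(2\kappa)$ is optimal in the limit of large $\kappa$.
4. For large $J$ and small $\lambda$, degradation to chance becomes possible at $\Lambda/J=1$.

**Discussion** If $X_0$ is deleted from the examples of Theorem 2, the supervised classifier itself misclassifies $G_0$ and $G_1$. So in cases (a) and (b) of Theorem 1, the worst error is asymptotically the same with and without unlabeled data. The harm done by unlabeled data is that they can give a perfectly solvable problem the error of the worst problem with the same separation and dependence.

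## 5. Naive Bayes Classifiers in Practice

As far as asymptotic bias is concerned, both opinions in Section 3 can be right. Suppose class probabilities are fixed and $S$ grows in proportion to $d$. If $\Lambda=o(d)$, the limiting error tends to zero for every fixed $\lambda>0$, even though the model is incorrect. There is then little bias left for a reduction in variance to offset.

On the other hand, the irrelevant bits in Theorem 3 leave the supervised classifier unchanged and ruin the semi-supervised one. The number of observables alone therefore gives no guarantee.

Theorem 1 covers every weight on the unlabeled likelihood at once, including the weights searched by Nigam et al. (2000). Its first bound uses only the class-conditional distributions of pairs of observables, which are the statistics used to build a tree-augmented (TAN) classifier. Estimating them does require labels, and we have not measured $\Lambda/S$ on real data.

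Both examples have a simple reading in text classification. The damage comes from occasional documents in which a whole vocabulary is absent. In Theorem 2 with $\Lambda=1$, such documents leave no trace in any within-class correlation.

## 6. Conclusion

We have found how far the degradation described by Cozman et al. (2003) can go for two-class Naive Bayes with discrete observables. With class probabilities bounded away from zero and $S/\Lambda$ large, the worst case is governed by $\Lambda/S$, with optimal constant 2. With equiprobable classes, large $J$ and a small labeled fraction, complete failure becomes possible when $\Lambda$ reaches $J$.

These results concern limiting estimates, and they do not describe variance at finite sample sizes. We also have not determined the threshold in Theorem 3 for an arbitrary fixed $\lambda$, nor the best exponent in Theorem 1(c) for small $\kappa$. It would be useful to have similar bounds for TAN classifiers, in terms of the dependence that remains after the tree is fitted.
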